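\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\e}{\epsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{On the Capacity Region of Discrete Memoryless Broadcast Channels With Feedback and Large Pairwise Helper Subchannels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entire feedback capacity region of an arbitrary $K$-receiver discrete memoryless broadcast channel with private messages, when it is used in parallel with a large fixed helper. The region equals the permutation outer bound. The helper consists of a common link and random two-packet switches for every pair of receivers, and its size depends only on $K$ and the alphabet sizes. Ordinary packet erasure subchannels with public erasure patterns can replace the switches at an arbitrarily small loss. If the channel itself consists of such erasure subchannels, the common links alone suffice. In general, noise in the helper is necessary: for an explicit two-receiver channel, no deterministic helper of any size attains the permutation bound on every weighted sum rate.
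\end{abstract}

\section{Introduction}\label{sec:intro}

A source often reaches its receivers over several parallel broadcast subchannels, such as different frequency bands. When the outputs are fed back, the source learns what each receiver has overheard, and it can exploit this knowledge on a different subchannel. The value of a subchannel therefore depends on what is placed beside it.

The standard converse for broadcasting with feedback orders the receivers and reveals to each one the outputs of its predecessors. This produces a physically degraded channel with a known capacity region. The intersection of these regions over all orders is the \emph{permutation bound}. Real receivers do not see each other's outputs, so one would expect the bound to be reachable only for channels with special structure. We show that the required structure can reside entirely in a few types of helper subchannels, while the remaining subchannel is arbitrary.

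\subsection{Existing Work}

Feedback does not enlarge the capacity region of a physically degraded channel \cite{Gamal78}, and Ozarow and Leung \cite{OL84} used this fact to obtain the two-receiver permutation bound. Dueck \cite{Dueck80} gave the first example of a feedback gain. In it, a component seen by both receivers carries a description of the additive noise on the other components. General inner bounds for two receivers appear in \cite{SW13,VP13}, and \cite{SW13} finds the capacity region of a generalization of Dueck's channel. For two Gaussian receivers, the sum capacity at high signal-to-noise ratio was found in \cite{GLSW14}.

For a single broadcast packet erasure channel (PEC), the permutation bound is tight for two receivers \cite{GT09}, and for three receivers or symmetric erasures \cite{Wang12,GGT13}. It is also tight for parallel PECs with two receivers \cite{WH14}. Layered PECs were studied in \cite{LTD19}. Geng et al.\ \cite{Geng} stated the bound for parallel PECs with $K$ receivers. They then examined a two-receiver channel made of one subchannel with independent erasures and one with identical erasures. In a range of parameters, they reached the sum rate of the bound by reserving the second subchannel for coded packets. That example is our starting point.

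The closest general result in spirit is due to Yao and Jafar \cite{YJ26}. They show that, without feedback, non-signaling assistance makes Sato's outer bound the capacity region of every broadcast channel. Our added resource is an ordinary channel. It carries traffic of its own, which is included in both the converse and the achievable rates.

\subsection{Our Contribution}

Throughout, alphabets are finite, messages are private, and output feedback is perfect.

\begin{enumerate}
\item For every $K$ and all alphabet sizes there is one finite helper such that, for \emph{every} broadcast channel with those alphabets, the capacity region of the channel in parallel with the helper is the permutation bound (Theorem~\ref{thm:main}). Hence no outer bound on a weighted sum rate that is subadditive over parallel channels can improve on the permutation bound for one channel without being worse for another (Corollary~\ref{cor:add}).

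\item With public erasure patterns, a helper built from the two types of subchannels in the example of \cite{Geng} brings the gap below any prescribed constant (Theorem~\ref{thm:approx}).

\item For parallel PECs with public patterns, the bound of \cite{Geng} is the capacity region for every $K$ once each pair of receivers has a common link at least as fast as the total throughput of the other subchannels (Theorem~\ref{thm:pec}).

\item Deterministic helpers, including noiseless common and private links of any capacity, cannot replace the helper in the weighted sum rate formula of Theorem~\ref{thm:main} (Theorem~\ref{thm:det}).
\end{enumerate}

The helper in Theorem~\ref{thm:main} is large: for fixed $K$, its capacity is polynomial in the alphabet sizes. We do not determine the capacity region of a general channel used on its own.

Our scheme adapts the table protocol of Feige, Kilian and Naor \cite{FKN94} from secure computation, with message bits in the role of its masks. Such a protocol needs the receivers to pass masked data to one another. Doing this over a noiseless link shifts rate between receivers, which is a loss whenever their weights differ. The main new step is to pass the data over a noisy subchannel with no such shift.

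\subsection{Organization}

Section~\ref{sec:model} gives the model and Section~\ref{sec:outer} the outer bound. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:pec} treats packet erasure subchannels, and Section~\ref{sec:det} treats deterministic helpers. Section~\ref{sec:conclusion} lists open questions.

\section{System Model}\label{sec:model}

\subsection{Parallel Broadcast Channels With Feedback}

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. A channel $\N$ has a finite input alphabet $\X$, a finite output alphabet $\Y=\Y_1\times\dots\times\Y_K$, and a memoryless law $p(y_1,\dots,y_K|x)$. We write $Y_A=(Y_k)_{k\in A}$. The product $\N\times\N'$ uses both subchannels once per slot, with separate inputs and independent noise.

The source has independent uniform messages $W_1,\dots,W_K$. Its input in each slot is a function of the messages and all earlier outputs. Receiver $k$ decodes $W_k$ from its own outputs. The capacity region $\C(\N)$ is the closure of the set of rate tuples achievable with vanishing error probability. It is convex and closed under decreasing rates, so it is determined by
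\[
C_w(\N)\triangleq\max_{R\in\C(\N)}w\cdot R,\qquad w\in\mathbb{R}_{\ge0}^K .
\]
Logarithms are to base two, and bit strings are added modulo two.

\subsection{Helper Subchannels}

A \emph{PEC} takes a packet of $b$ bits and delivers it to a random set of receivers, drawn independently of the input. Let $\e_A$ be the probability that no receiver in $A$ gets the packet, and put $\rho(A)=b(1-\e_A)$. We assume that erasure patterns are \emph{public}: the pattern is part of the output of every receiver attached to the subchannel.

The following subchannels are attached to a pair $\{i,j\}$. The other receivers observe nothing from them.

\begin{itemize}
\item A \emph{link of capacity $c$} is a point-to-point channel of capacity $c$ whose output is seen by both $i$ and $j$. Examples are a noiseless link and a PEC with identical erasures. With a channel code, it delivers bits to both receivers at any rate below $c$ with vanishing maximal error probability.

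\item A \emph{switch} takes two bits $(X_0,X_1)$ and draws a fair bit $\theta$. Receiver $i$ sees $(\theta,X_\theta)$ and receiver $j$ sees $(\theta,X_{1-\theta})$. Thus a switch is a pair of one-bit PECs with complementary erasure patterns. Its two components are dependent, unlike the subchannels in \cite{Geng}.
\end{itemize}

The helper $\Hh(\sigma,c)$ has $\sigma$ switches and one link of capacity $c$ on every pair. For $0<\e<1$, the helper $\Hh_\e(\sigma,c)$ is obtained by replacing each switch with a one-bit PEC that erases independently at the two receivers, each with probability $\e$.

\section{Outer Bound For Parallel Broadcast Channels With Feedback}\label{sec:outer}

A \emph{chain} for $\N$ is a sequence of finite random variables $V_0,\dots,V_K$ in which $V_0$ is constant, $V_{j-1}$ is a function of $V_j$, the input $X$ is a function of $V_K$, and $V_K-X-Y_{[K]}$ is Markov. For a permutation $\pi$, let $\D_\pi(\N)$ be the closed convex hull of the tuples $R\ge0$ such that, for some chain,
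\[
R_{\pi(j)}\le I(V_j;Y_{\pi([j])}|V_{j-1}),\qquad j\in[K].
\]
The permutation bound is $\Pp(\N)=\bigcap_\pi\D_\pi(\N)$. Given $w$, let $\pi$ list the receivers by decreasing weight, with ties broken by index, and put
\[
P_w(\N)\triangleq\max_{R\in\D_\pi(\N)}w\cdot R .
\]
Whenever $w$ is fixed, we relabel the receivers so that $w_1\ge\dots\ge w_K$. Then
\begin{equation}\label{eq:P}
P_w(\N)=\sup_{\text{chains}}\ \sum_{j=1}^K w_j\,I(V_j;Y_{[j]}|V_{j-1}).
\end{equation}

The next lemma collects standard facts; see \cite{Gamal78,OL84,EGK}.

\begin{lemma}\label{lem:outer}
For all $\N$, $\N'$ and $\pi$:

(a) $\C(\N)\subseteq\D_\pi(\N)$, and so $C_w\le P_w$.

(b) $\D_\pi(\N\times\N')=\D_\pi(\N)+\D_\pi(\N')$, and so $P_w$ is additive over products.

(c) In \eqref{eq:P}, each $V_j$ may be restricted to at most $Q\triangleq(|\X|+1)^K$ values.
\end{lemma}

\begin{IEEEproof}
Take $\pi$ to be the identity.

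(a) For a code of length $n$, the variables $V_{j,t}=(W_{[j]},Y_{[j]}^{t-1})$ form a chain for slot $t$. Fano's inequality gives
\begin{align*}
nR_j-o(n)&\le\sum_t I(W_j;Y_{[j],t}|W_{[j-1]},Y_{[j]}^{t-1})\\
&\le\sum_t I(V_{j,t};Y_{[j],t}|V_{j-1,t}).
\end{align*}

(b) Independent chains give one inclusion. Conversely, a chain for the product is a chain for $\N$, and $V'_j=(V_j,Y_{[j]})$ is a chain for $\N'$. By the chain rule,
\begin{multline*}
I(V_j;Y_{[j]},Y'_{[j]}|V_{j-1})\\
\le I(V_j;Y_{[j]}|V_{j-1})+I(V'_j;Y'_{[j]}|V'_{j-1}).
\end{multline*}

(c) View the values of $V_0,\dots,V_K$ as the levels of a tree. The objective is $\sum_j w_j[H(Y_{[j]}|V_{j-1})-H(Y_{[j]}|V_j)]$. Each node contributes its probability times a function of the law of $X$ at that node. Starting at the root, reweight the children of each node so as to preserve the law of $X$ at the node and the total contribution of its descendants. These are $|\X|$ linear conditions on the weights. By Carath\'eodory's theorem, $|\X|+1$ children suffice.
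\end{IEEEproof}

By part (a), a channel with $C_w=P_w$ for all $w\ge0$ has
\begin{equation}\label{eq:region}
\C=\Pp=\{R\ge0: w\cdot R\le P_w\text{ for all }w\ge0\}.
\end{equation}

\begin{lemma}\label{lem:values}
Let $i<j$. A link of capacity $c$ on $\{i,j\}$ has $P_w=cw_i$. A switch on $\{i,j\}$ has $P_w=\max(w_i,2w_j)$. A PEC has $P_w=\max_k w_k\rho([k])$.
\end{lemma}

\begin{IEEEproof}
For a link with output $Y$, the terms of \eqref{eq:P} before the $i$th vanish, and the rest sum to at most $w_iI(X;Y)$.

For a switch, put $h=H(X_0,X_1|V_{j-1})\in[0,2]$. The terms $i,\dots,j-1$ sum to at most $w_iI(V_{j-1};X_\theta|\theta)\le w_i(1-h/2)$. The terms from $j$ on sum to at most $w_jh$. The total is largest at $h=0$ or $h=2$.

For a PEC, the $k$th mutual information equals $(1-\e_{[k]})I(V_k;X|V_{k-1})$, and $\sum_kI(V_k;X|V_{k-1})\le b$.

In each case, the value is attained by a chain that is constant up to some level and equal to the input afterwards.
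\end{IEEEproof}

The computation for a PEC holds for every order. With Lemma~\ref{lem:outer}(b), it shows that for parallel PECs $\Pp$ is the region of \cite[Theorem 1]{Geng}.

\section{Tightness For Arbitrary Subchannels}\label{sec:main}

Put $\ell=\lceil2\log(Q|\Y|)\rceil$. This number depends only on $K$ and the alphabet sizes.

\begin{theorem}\label{thm:main}
Let $\N$ be any $K$-receiver discrete memoryless broadcast channel with feedback, and let
\begin{equation}\label{eq:size}
\sigma\ge K\ell,\qquad c>2\sigma+K\ell\,4^{K\ell}.
\end{equation}
Then the capacity region of $\N\times\Hh(\sigma,c)$ is its permutation bound. More precisely, for every $w\ge0$, labeled in decreasing order,
\begin{multline}\label{eq:main}
C_w(\N\times\Hh(\sigma,c))\\
=P_w(\N)+\sum_{i<j}\bigl[cw_i+\sigma\max(w_i,2w_j)\bigr].
\end{multline}
\end{theorem}

Lemmas~\ref{lem:outer} and~\ref{lem:values} give the converse. To achieve \eqref{eq:main}, each receiver must behave as if it knew the outputs of its predecessors, while every helper subchannel still earns its full value. We first develop the two tools that make this possible.

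\subsection{Passing Data Within a Pair}

Fix $w$. Call a pair $i<j$ \emph{near} if $w_i\le2w_j$, and \emph{far} otherwise. By Lemma~\ref{lem:values}, the helper earns its full value under the following rules.

\begin{enumerate}
\item[(R1)] Each bit on the link $\{i,j\}$ yields one message bit for $i$.
\item[(R2)] Each switch use on a far pair yields one message bit for $i$.
\item[(R3)] Each switch use on a near pair yields two message bits for $j$.
\end{enumerate}

\begin{lemma}\label{lem:pair}
Let $i<j$, and let $s$ be a bit known to the source.

(a) \emph{Forwarding.} Suppose receiver $i$ knows $s$. Two switch uses deliver two message bits to $i$ and deliver $s$ to $j$.

(b) \emph{Masking.} Suppose receiver $j$ knows $s$. One switch use and two link bits deliver two message bits to $i$ and two message bits $\beta_0,\beta_1$ to $j$. In addition, receiver $i$ learns $\theta$ and $\beta_\theta+s$.
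\end{lemma}

\begin{IEEEproof}
Let $\alpha_0,\alpha_1$ be the message bits for $i$.

(a) Send $(\alpha_0,\alpha_1)$, so that $i$ gets $\alpha_\theta$ and $j$ gets $\alpha_{1-\theta}$. Then put $\alpha_{1-\theta}+s$ on both inputs of the switch. Each receiver removes the term it knows.

(b) Send $X_0=\alpha_0+\beta_0+s$ and $X_1=\alpha_1+\beta_1+s$. After learning $\theta$, send $\beta_\theta+s$ and $\alpha_{1-\theta}$ on the link. Receiver $i$ reads $\alpha_{1-\theta}$ and computes $\alpha_\theta=X_\theta+(\beta_\theta+s)$. Receiver $j$ uses $s$ to obtain $\beta_\theta$, and computes $\beta_{1-\theta}=X_{1-\theta}+\alpha_{1-\theta}+s$.
\end{IEEEproof}

Part (a) obeys (R2). It is the coded retransmission of \cite{GT09}, used to carry data known to the other receiver as in \cite{WW16}. Part (b) obeys (R1) and (R3). With $s=0$ it is an instance of mixing packets before their first transmission, as in \cite{WH14}.

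Masking does not reveal $s$ to receiver $i$. It gives that receiver a \emph{function}
\begin{equation}\label{eq:psi}
\psi(z_0,z_1)=z_\theta+(\beta_\theta+s),\quad\text{with }\psi(\beta_0,\beta_1)=s .
\end{equation}
We call $(\beta_0,\beta_1)$ the \emph{address} of $s$. The address consists of message bits, so the source knows it before $s$ or $\theta$ has been generated.

\subsection{Evaluating a Function at an Address}

Let $G=\{0,1\}^\ell$. The next lemma is the protocol of \cite{FKN94}, read in reverse: the tables that the parties would announce are now their messages.

\begin{lemma}\label{lem:table}
Let $i<j$. Suppose each receiver $l$ with $i<l\le j$ knows an address $z_l$ in a finite set $\A_l$, and receiver $i$ knows a function $g:\A_{i+1}\times\dots\times\A_j\to G$. Suppose the source knows all of these. For $i\le l<j$, let
\[
T_l:\A_{l+1}\times\dots\times\A_j\to G
\]
be a table filled with message bits for receiver $l$. By sending on each link $\{l,l+1\}$ as many bits as $T_l$ contains, the source can deliver $T_l$ to each receiver $l$, and deliver $g(z_{i+1},\dots,z_j)+\xi$ to receiver $j$, where
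\begin{equation}\label{eq:xi}
\xi=\sum_{l=i}^{j-1}T_l(z_{l+1},\dots,z_j).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Send the table $r_l$ on the link $\{l,l+1\}$, where
\[
r_i=T_i+g,\qquad r_l(\cdot)=T_l(\cdot)+r_{l-1}(z_l,\cdot)\quad(i<l<j).
\]
Receiver $l<j$ knows the second summand of $r_l$ and recovers $T_l$. Receiver $j$ looks up $r_{j-1}(z_j)$. Unrolling the recursion shows that this entry is $g(z_{i+1},\dots,z_j)+\xi$.
\end{IEEEproof}

This operation obeys (R1). The offset $\xi$ does not depend on $g$, so the source can compensate for it before $g$ is determined.

\subsection{The Coding Scheme}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a chain for $\N$ with at most $Q$ values per level and rational probabilities. By Lemma~\ref{lem:outer}(c) and continuity, such chains approach $P_w(\N)$. Put
\[
U_j=(V_{j-1},Y_{[j]}),\qquad I_j=I(V_j;Y_{[j]}|V_{j-1}),
\]
so that $I_j=H(V_j|V_{j-1})-H(V_j|U_j)$. We deliver rate $I_j$ to each receiver $j$, in addition to the rates in (R1)--(R3). Choose $\delta>0$ with $c-8\delta>2\sigma+K\ell4^{K\ell}$. Let the block length $n$ be a large even multiple of the denominators of the probabilities.

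\emph{Step 1: Local data.}
There are a finite random variable $Z_j$ and a function $\phi_j$ such that $\phi_j(u,Z_j)$ has the law $p_{V_j|U_j}(\cdot|u)$ for every $u$ of positive probability. To construct them, partition $[0,1]$ into intervals according to this law for each $u$. Let $Z_j$ be the cell of the common refinement that contains a uniform point. There are at most $Q^2|\Y|$ cells. (This is the functional representation lemma \cite{EGK}.)

We may therefore identify the values of $V_j$, and the pairs $a_j=(y_j,\zeta_j)$ of values of $(Y_j,Z_j)$, with elements of $G$. Let $F_0$ be the constant $V_0$, and define
\[
F_j(a_1,\dots,a_j)=\phi_j\bigl((F_{j-1}(a_1,\dots,a_{j-1}),y_{[j]}),\zeta_j\bigr).
\]
Extend $F_j$ arbitrarily to a function $G^j\to G$.

\emph{Step 2: Codebooks.}
Let
\begin{align*}
k_j&=\max\{0,\lfloor n(H(V_j|V_{j-1})-\delta)\rfloor\},\\
k'_j&=\lceil n(H(V_j|U_j)+\delta)\rceil .
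\end{align*}
First we bin as in \cite{GP80}. There is a map $h_j:G^n\to\{0,1\}^{k_j}$ with the following property. For every $v_{j-1}^n$ of type $p_{V_{j-1}}$, every $\xi^n\in G^n$ and every $\kappa\in\{0,1\}^{k_j}$, some $v_j^n$ of type $p_{V_j}$ projects onto $v_{j-1}^n$ and satisfies
\begin{equation}\label{eq:bin}
h_j(v_j^n+\xi^n)=\kappa .
\end{equation}
This is trivial if $k_j=0$. Otherwise, there are $2^{nH(V_j|V_{j-1})-o(n)}$ candidates for $v_j^n$. A uniformly random map fails for a given triple with probability at most $\exp(-2^{n\delta-o(n)})$, and there are only exponentially many triples.

Next, call a pair $(u^n,v^n)$ \emph{good} if
\[
\prod_t p_{V_j|U_j}(v_t|u_t)\ge2^{-n(H(V_j|U_j)+\delta/2)} .
\]
There is a list of $2^{k'_j}$ sequences $\zeta^n$ which, for every good pair, contains one with
\begin{equation}\label{eq:cover}
\phi_j(u_t,\zeta_t)=v_t\quad\text{for all }t .
\end{equation}
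Indeed, a list with independent entries distributed as $Z_j$ fails for a given good pair with probability at most $\exp(-2^{n\delta/2})$, and a union bound applies again.

\emph{Step 3: Delivering $F_j$ with a known offset.}
Suppose each receiver $l$ holds $a_l\in G$, and the source knows all the $a_l$. For each $j\in[K]$ we run the following procedure with fresh message bits. Let $i\le j$ be the smallest index with $w_i\le2w_j$.

\begin{enumerate}
\item Each pair $\{l,j\}$ with $l<i$ is far. Forward $a_l$ to $j$ bit by bit, using Lemma~\ref{lem:pair}(a). If $i=j$, receiver $j$ can now compute $F_j(a_1,\dots,a_j)$; set $\xi_j=0$ and stop.

\item Each pair $\{i,l\}$ with $i<l\le j$ is near, because $w_i\le2w_j\le2w_l$. On this pair, apply Lemma~\ref{lem:pair}(b) to every bit of $a_l$ if $l<j$, and to every bit of $(a_1,\dots,a_{i-1},a_j)$ if $l=j$. Let $z_l$ be the concatenation of the addresses. Receiver $l$ decodes $z_l$.

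\item Receiver $i$ substitutes $a_i$ and its functions \eqref{eq:psi} into $F_j$. This gives it a function $g$ with
\[
g(z_{i+1},\dots,z_j)=F_j(a_1,\dots,a_j).
\]
The source also knows $g$. Apply Lemma~\ref{lem:table}.
\end{enumerate}

At the end, receiver $j$ knows $F_j(a_1,\dots,a_j)+\xi_j$. By \eqref{eq:xi}, \emph{the offset $\xi_j$ is a function of message bits only}. Every message bit used in the procedure has been decoded by its intended receiver, and (R1)--(R3) hold.

We now count resources over all $K$ procedures. A far pair needs $2\ell\le\sigma$ switch uses. A near pair $\{i,l\}$ needs at most $i\ell$ uses for $j=l$ and at most $\ell$ uses for each $j>l$, hence at most $K\ell\le\sigma$ in total. The addresses in one procedure have at most $2K\ell$ bits altogether. So each link carries at most $K$ tables of at most $\ell4^{K\ell}$ bits each.

We bring the number of switch uses on each pair up to $\sigma$. On a far pair, a spare use carries one message bit for the receiver of smaller index, placed on both inputs. On a near pair, a spare use runs Lemma~\ref{lem:pair}(b) with $s=0$. The total load on a link is then at most $2\sigma+K\ell4^{K\ell}$ bits.

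\emph{Step 4: Encoding.}
We use $J$ blocks. For each block, each link carries a codeword conveying $\lfloor n(c-\delta)\rfloor$ bits. Of these, $\lceil3n\delta\rceil$ are reserved for each of its two receivers. The rest carry $n$ runs of Step 3, and any remaining space carries plain message bits for the receiver of smaller index.

The \emph{payload} of receiver $j$ in a block consists of a string $\kappa_j\in\{0,1\}^{k_j}$ and its reserved bits. For large $n$ it has at least $k'_j+nI_j$ bits. It carries the list index of receiver $j$ from the previous block, defined below, and $\lfloor nI_j\rfloor$ fresh message bits.

At the start of a block, the source sets aside the message bits for the $n$ runs of Step 3 and computes the offsets $\xi_j^n$. For $j=1,\dots,K$ in turn, it picks $v_j^n$ satisfying \eqref{eq:bin} with $\xi_j^n$ and $\kappa_j$. It sends the input sequence determined by $v_K^n$ over $\N$.

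From the feedback, the source learns each $u_j^n$. If $(u_j^n,v_j^n)$ is good, it picks from the list a sequence $\zeta_j^n$ satisfying \eqref{eq:cover}; otherwise it picks an arbitrary one. The position of this sequence is the \emph{list index} of receiver $j$. The source then runs Step 3 for each $t$ with $a_{j,t}=(y_{j,t},\zeta_{j,t})$.

The switch uses take place during the next block, with the two rounds of forwarding in its two halves. The link codewords are sent during the block after that. At the very end, the list indices of block $J$ are sent directly over the links in $O(n)$ slots. Describing the residual uncertainty of one block in the next is a standard use of feedback \cite{OW98,SW13}.

\emph{Step 5: Decoding.}
The sequence $v_K^n$ has type exactly $p_{V_K}$. Given this sequence and the past, the terms $-\log p_{V_j|U_j}(v_{j,t}|U_{j,t})$ are independent and bounded, and their means sum to $nH(V_j|U_j)$. Hence, for fixed $J$, with probability tending to one, all pairs are good and all link codewords are decoded. On this event, induction on $j$ in \eqref{eq:cover} gives
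\[
F_j(a_{1,t},\dots,a_{j,t})=v_{j,t}\quad\text{for all }j,t .
\]

Each receiver decodes backwards. Suppose receiver $j$ knows its list index for a block. Then it knows $a_j^n$. Its part in Step 3 uses only $a_j^n$ and its own helper outputs. It therefore recovers its message bits from Step 3, together with $v_j^n+\xi_j^n$. Applying $h_j$ gives $\kappa_j$. The receiver now has its whole payload, which includes its list index for the preceding block.

\emph{Step 6: Rates.}
In each block, receiver $j$ obtains $\lfloor nI_j\rfloor$ message bits from its payload. For every pair $i<j$, the link yields at least $n(c-8\delta)$ message bits for $i$. The switches yield $n\sigma$ bits for $i$ if the pair is far, and $2n\sigma$ bits for $j$ if it is near. Letting $n\to\infty$, then $J\to\infty$, then $\delta\to0$ gives the weighted rate
\[
\sum_jw_jI_j+\sum_{i<j}\bigl[cw_i+\sigma\max(w_i,2w_j)\bigr].
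\]
The supremum over chains is the right side of \eqref{eq:main}. The statement about the region follows from \eqref{eq:region}.
\end{IEEEproof}

The theorem limits what additive converse techniques can prove, even for channels used without a helper.

\begin{corollary}\label{cor:add}
Fix $K$ and $w$. Let $\Psi$ assign a real number to every $K$-receiver channel, with $\Psi\ge C_w$ and $\Psi(\N\times\N')\le\Psi(\N)+\Psi(\N')$. If $\Psi\le P_w$ on the helpers $\Hh(\sigma,c)$, then $\Psi\ge P_w$ on every channel.
\end{corollary}

\begin{IEEEproof}
Given $\N$, choose $\Hh$ satisfying \eqref{eq:size}. Then
$P_w(\N)+P_w(\Hh)=C_w(\N\times\Hh)\le\Psi(\N)+P_w(\Hh)$.
\end{IEEEproof}

\section{Tightness With Packet Erasure Subchannels}\label{sec:pec}

We first replace the switches by PECs with independent erasures.

\begin{theorem}\label{thm:approx}
Let $0<\e<1$ and $\eta>0$. There are $\sigma_0$ and $c_0$, depending only on $K$, $|\X|$, $|\Y|$, $\e$ and $\eta$, with the following property. If $\sigma\ge\sigma_0$ and $c>\sigma+c_0$, then for every $\N$ with these alphabet sizes and every $w\ge0$,
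\[
C_w(\N\times\Hh_\e(\sigma,c))\ge P_w(\N\times\Hh_\e(\sigma,c))-\eta\max_kw_k .
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:values}, the PEC on a pair $i<j$ has value $\max\{(1-\e)w_i,(1-\e^2)w_j\}$. Call the pair near if $w_i\le(1+\e)w_j$, and use the factor $1+\e$ in place of $2$ when choosing $i$ in Step 3. The PEC earns its value if, on a far pair, each packet heard by $i$ yields a message bit for $i$, and, on a near pair, each packet heard by either receiver yields a message bit for $j$. We replace Lemma~\ref{lem:pair} as follows.

\emph{Forwarding.} Send message bits for $i$, repeating any that nobody hears, until some bit $\alpha$ is heard by $j$ only. Then send $\alpha+s$ until $i$ hears it. If $j$ has also heard $\alpha+s$ by then, it knows $s$; otherwise start again. Each packet heard by $i$ gives it one new message bit.

\emph{Masking.} An \emph{attempt} uses fresh message bits $\alpha$ for $i$ and $\beta$ for $j$, and sends $\alpha+\beta+s$ until someone hears it. If $i$ hears it, the link carries $\beta+s$, and the attempt \emph{succeeds}. Otherwise the link carries $\alpha$. In both cases $i$ decodes $\alpha$ and $j$ decodes $\beta$. An attempt fails with probability $\e/(1+\e)<1/2$.

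Make exactly $L$ attempts for each $s$, and let the address be the $L$ bits $\beta$. If all attempts fail, send $\beta+s$ for the first of them on the link, as a \emph{repair bit}. Receiver $i$ then always knows a function that maps the address to $s$. The address again consists of message bits fixed in advance.

Both operations have mean duration at most some finite $\tau=\tau(\e,L)$. A pair needs at most $nK\ell$ operations per block, which we divide evenly among its $\sigma$ PECs. If $\sigma_0>K\ell\tau$, they finish within one block with probability tending to one. Fill the remaining time with uncoded transmissions to $i$, repeated until heard, on far pairs, and with attempts having $s=0$ on near pairs.

By the law of large numbers, the following counts hold up to $o(n)$ with probability tending to one. A far pair yields $n\sigma(1-\e)$ bits for $i$. A near pair completes $n\sigma(1-\e^2)$ attempts, each using one link bit. Each pair uses at most $nK\ell2^{-L}$ repair bits.

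Tables now have at most $\ell2^{LK\ell}$ bits, so $c_0=K\ell(2^{LK\ell}+1)$ leaves room for the tables and the repair bits. The rest of the proof of Theorem~\ref{thm:main} is unchanged. Only repair bits violate (R1), and they cost at most $K^3\ell2^{-L}\max_kw_k$ in weighted rate. Choose $L$ with $K^3\ell2^{-L}\le\eta$.
\end{IEEEproof}

When $\N$ itself consists of PECs, the quantity that the receivers must compute is a sum. No addresses are needed, and a much smaller helper gives an exact result.

\begin{theorem}\label{thm:pec}
Let $\N$ be a product of $M\ge1$ PECs whose patterns are known to all $K$ receivers, with arbitrary correlations within each PEC. Let $\rho=\sum_{m=1}^M\rho_m([K])$. If $c\ge\rho$, then $\N\times\Hh(0,c)$ has $C_w=P_w$ for all $w\ge0$, so its capacity region is the permutation bound.

If every PEC erases independently at the $K$ receivers with probabilities in $(0,1)$, then $C_w=P_w$ holds for all $w\ge0$ only if $c\ge\rho$.
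\end{theorem}

\begin{IEEEproof}
Fix $w$. For the $m$th PEC, choose $j$ maximizing $w_j\rho_m([j])$. Take fresh message packets $u_1,\dots,u_j$ for receivers $1,\dots,j$, and send $X=u_1+\dots+u_j$ until one of these receivers hears it. Put $y_l=X$ if $l$ is the smallest such receiver, and $y_l=0$ for the other $l\in[j]$. Receiver $l$ knows $y_l$, because the pattern is public.

For each $l<j$, send $u_l+y_l$ on the link $\{l,j\}$. Receiver $l$ recovers $u_l$, and receiver $j$ computes
\[
y_j+\sum_{l<j}(u_l+y_l)=X+\sum_{l<j}u_l=u_j .
\]
The PEC thus gives rate $\rho_m([j])$ to receiver $j$, and the links obey (R1). The load on each link is at most $\rho\le c$. Run the PECs for a fraction of time approaching one, and fill the rest of each link with message bits for its receiver of smaller index. By Lemma~\ref{lem:values}, the weighted rate approaches $P_w$.

For the second claim, choose $\eta\in(0,1)$ such that $(1+\eta)\rho_m(A)\le(1-\eta)\rho_m([K])$ for all $m$ and all proper subsets $A$ of $[K]$. For $|x|\le\eta$, give two receivers the weights $1+x$ and $1-x$, and give all others the weight $1+\eta$. Lemma~\ref{lem:values} gives
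\[
P_w=\rho(1-|x|)+c(1+|x|)+\text{constant}.
\]
The function $C_w$ is convex in $w$. Hence $C_w=P_w$ for all $x$ forces $c\ge\rho$.
\end{IEEEproof}

\section{Limits of Deterministic Helpers}\label{sec:det}

Theorem~\ref{thm:pec} might suggest that sufficiently fast noiseless links always suffice. We now show that they do not.

Let $K=2$, $d\ge1$ and $m=d+1$. For $y_1=(a,\alpha)$ and $y_2=(b,\beta)$ in $\{0,1\}^d\times\{0,1\}$, put
\[
f(y_1,y_2)=\alpha+\beta+\langle a,b\rangle\pmod 2 .
\]
The channel $\N_d$ has a binary input $X$, and its output pair is uniform on $\{f=X\}$. Each output alone is uniform for either input, so the feedback capacity region of $\N_d$ is $\{0\}$. The two outputs together determine $X$, so $P_w(\N_d)=\min(w_1,w_2)$.

By Theorem~\ref{thm:main}, a helper satisfying \eqref{eq:size} recovers this value in every direction. The resulting capacity region is given, for $\{i,j\}=\{1,2\}$, by
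\begin{gather*}
R_i\le c+\sigma,\qquad R_1+R_2\le c+2\sigma+1,\\
2R_i+R_j\le2c+2\sigma+1 .
\end{gather*}
For unequal weights and large $d$, a deterministic helper recovers almost none of it.

\begin{theorem}\label{thm:det}
Let $\M$ be any two-receiver channel whose outputs are deterministic functions of its input. If $w=(\mu,1)$ with $\mu\ge1+6/d$, then
\[
C_w(\N_d\times\M)\le P_w(\M)+\frac{24}{d},
\]
whereas $P_w(\N_d\times\M)=P_w(\M)+1$.
\end{theorem}

The proof bounds the dependence between the two outputs from above and below, in the manner of \cite{HW89}. It uses a Shannon entropy form of the inner product bound of \cite{CG88}.

\begin{lemma}\label{lem:bias}
Let $p_1,p_2$ be laws on $\{0,1\}^m$, and put $\delta_k=m-H(p_k)$. Then
\[
\sum_{y_1}p_1(y_1)\Bigl|\sum_{y_2}p_2(y_2)(-1)^{f(y_1,y_2)}\Bigr|\le\frac4d(\delta_1+\delta_2+3).
\]
\end{lemma}

\begin{IEEEproof}
Call $y$ heavy for $p_k$ if $p_k(y)>2^{d/4-m}$. We have $\delta_k=\sum_yp_k(y)\log(2^mp_k(y))$ and $x\log x\ge-1$. Hence the heavy points have mass at most $4(\delta_k+1)/d$.

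The restriction of $p_k$ to the other points has squared Euclidean norm at most $2^{d/4-m}$. The matrix $(-1)^f$ is the tensor product of a Hadamard matrix of order $2^d$ and a $2\times2$ matrix of norm $2$, so its norm is $2^{1+d/2}$. By the Cauchy--Schwarz inequality, the two restrictions contribute at most $2^{-d/4}\le4/d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}]
Consider codes of length $n$ with vanishing error probability. Let $\bY=(\bY_1,\bY_2)$ and $\bM=(\bM_1,\bM_2)$ be the output sequences of $\N_d$ and $\M$, and let $W=(W_1,W_2)$. Since $\M$ is deterministic, the input $X_t$ of $\N_d$ is a function of $(W,Y_1^{t-1},Y_2^{t-1})$. Given these, the next output pair is uniform on $2^{2m-1}$ points. Thus
\begin{equation}\label{eq:HWY}
H(W,\bY)=n(R_1+R_2+2m-1).
\end{equation}
Define
\[
\Gamma=\tfrac1nH(\bM_1)-R_1,\qquad\Delta=1+\tfrac1nH(\bM)-R_1-R_2 .
\]
The sequence $\bY_1$ is independent of $W$, so Fano's inequality gives $\Gamma\ge-o(1)$.

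For $\M$, a chain with $V_1=M_{1,t}$ shows that $(\mu-1)H(M_{1,t})+H(M_{1,t},M_{2,t})\le P_w(\M)$. Summing over $t$ gives
\begin{equation}\label{eq:wsum}
\mu R_1+R_2\le P_w(\M)+1-\Delta-(\mu-1)\Gamma .
\end{equation}

Put $S=(W_2,\bM_1)$. Receiver 1 decodes $W_1$ from $(\bY_1,\bM_1)$, so $H(\bY,S)\ge H(W,\bY)-o(n)$. With \eqref{eq:HWY}, this gives
\begin{equation}\label{eq:high}
H(\bY|S)\ge n(2m-1-\Gamma)-o(n).
\end{equation}
Receiver 2 decodes $W_2$ from $(\bY_2,\bM_2)$, so $H(\bY_2,S)\le nm+H(\bM)+o(n)$. Therefore
\begin{align}
I(\bY_1;\bY_2|S)&\le nm-H(\bY,S)+H(\bY_2,S)\nonumber\\
&\le n\Delta+o(n).\label{eq:up}
\end{align}

For a lower bound, put $S_t=(S,Y_2^{t-1})$. By Fano's inequality,
\[
I(\bY_1;\bY_2|S)\ge\sum_tI(\bY_1,W_1;Y_{2,t}|S_t)-o(n).
\]
The variables $(\bY_1,W_1,S_t)$ determine $X_t$, and they confine $Y_{2,t}$ to the set $\{y:f(Y_{1,t},y)=X_t\}$. Under the law of $Y_{2,t}$ given $S_t$ alone, this set has probability at most $(1+B_t)/2$, where
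\[
B_t=\Bigl|\sum_y\Pr(Y_{2,t}=y|S_t)(-1)^{f(Y_{1,t},y)}\Bigr| .
\]
A law supported on a set of probability $q$ has divergence at least $\log(1/q)$ from the reference law. Hence
\[
I(\bY_1,W_1;Y_{2,t}|S_t)\ge1-(\log e)\,\mathbb{E}B_t .
\]
Apply Lemma~\ref{lem:bias} to the laws of $Y_{1,t}$ and $Y_{2,t}$ given each value of $S_t$. This yields
\[
\mathbb{E}B_t\le\tfrac4d\bigl(2m-H(Y_{1,t}|S_t)-H(Y_{2,t}|S_t)+3\bigr).
\]
We have $\sum_tH(Y_{2,t}|S_t)=H(\bY_2|S)$ and $\sum_tH(Y_{1,t}|S_t)\ge H(\bY_1|\bY_2,S)$. So \eqref{eq:high} gives $\frac1n\sum_t\mathbb{E}B_t\le\frac4d(\Gamma+4)+o(1)$. Since $4\log e<6$, comparison with \eqref{eq:up} shows that
\[
1-\Delta\le\tfrac6d(\Gamma+4)+o(1).
\]
Substitute this into \eqref{eq:wsum}. The coefficient of $\Gamma$ is $6/d-(\mu-1)\le0$, and $\Gamma\ge-o(1)$. The claim follows as $n\to\infty$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

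Beside a large enough pairwise helper, every discrete memoryless broadcast channel with feedback contributes exactly its permutation bound to every weighted sum rate. The two parts of the helper have different roles. The common links carry the coded traffic, as the correlated subchannel does in \cite{Geng}. The noisy subchannels pass data between receivers of different weights at no cost in rate, and deterministic subchannels cannot replace them in general.

Two questions remain open. The first is whether the loss $\eta$ in Theorem~\ref{thm:approx} can be made zero with a finite helper. The second is whether the link capacity in Theorem~\ref{thm:main} can be made logarithmic in the alphabet sizes, as it is for PECs in Theorem~\ref{thm:pec}.

\end{document}
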